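# Tight Scaling Laws for Self-Consistency with Access to Trace Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistency estimates a language model's most likely answer by voting over sampled reasoning traces. Feng et al. (2025) derived its dataset scaling laws with the model treated as a source of independent answers. A model also reports the probability of each trace, and it can be steered away from traces already seen. We determine how far this access can improve those laws.

For every trace distribution, we give a formula, tight up to constant factors, for the average number of calls needed to miss the mode with small probability $\varepsilon$. It concerns the worst dataset in which a fraction $O(t^\beta)$ of the questions have their top two answer probabilities within $t$. The worst case ranges over the answer distributions attached to the traces. The formula depends on the traces only through $R(k)$, the mass outside the $k$ likeliest ones. Its lower bound covers every adaptive algorithm that knows the trace distribution and chooses its own traces.

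For $\beta=1$, the case of the two basic dataset families of Feng et al., there are three consequences. The answers-only budget $O(1/\varepsilon)$ cannot be improved in order if half the mass lies outside the top $\varepsilon^{-2}$ traces. The budget for zero error is of the order of the guessing entropy of the trace. With independent samples and their probabilities, but no steering, the best error at budget $x$ is of order $R(x^2)/x$, provided $R(2k)$ is comparable to $R(k)$.

## 1 Introduction

Spending more computation at inference time is a standard way to improve the reasoning of large language models. Self-consistency (SC; Wang et al., 2023) generates several chains of thought, or *traces*, and reports the most frequent answer. Feng et al. (2025) study SC as mode estimation over a dataset, where near-ties turn exponential per-question convergence into a power law. On their two basic dataset families, their error model gives $x^{-1/2}$ with $x$ samples per question, and $x^{-1}$ when an oracle distributes the same average budget. For dynamic allocation they derive an exponential rate from per-question stopping rules, whose optimality rests on a lower bound for independent samples (Shah et al., 2020).

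This analysis uses the model as a black box. Yet whoever runs the model knows the probability of each generated trace. They can add up probabilities instead of votes (Zhou et al., 2025), sample without replacement (Kool et al., 2019; Shi et al., 2020), or stratify the samples (Vilnis et al., 2023). A lower bound for independent answers does not apply to these methods. We ask which scaling law holds when all of them are allowed.

We answer this for datasets whose fraction of near-ties obeys a power-law bound, in the worst case over how traces lead to answers. We contribute the following.

1. **Optimal scaling laws.** For every trace distribution, Theorem 3 gives the optimal average budget for every small target error, including zero. The constants do not depend on the trace distribution. Theorem 6 does the same for independent samples with known probabilities, under a doubling condition on the tail.
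2. **Limits and gains.** Corollary 4 shows that the power laws of Feng et al. survive full white-box access when traces are diffuse. For Zipf-distributed traces, Corollary 9 finds five phases, from a power law to zero error at a finite budget.
3. **A matching algorithm.** One procedure, Peel-SC, attains both laws. It is not told the trace distribution, and it handles any countable set of answers.

## 2 Self-Consistency as Mode Estimation with Known Weights

**Setup.** A *question* consists of a distribution $w$ on a countable set of traces and, for each trace $z$, a distribution $\mu_z$ on a countable set of answers. If the trace determines the answer, $\mu_z$ is a point mass. The model's answer distribution is $\mu=\sum_z w(z)\mu_z$. Its two largest probabilities are $p_1\ge p_2$, and its *gap* is $\Delta=p_1-p_2$. An algorithm *errs* if it does not return the mode of $\mu$. When the mode is the correct answer, this is the reducible error of Feng et al.

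Sort the trace probabilities as $w_1\ge w_2\ge\cdots$, and for $k\ge1$ put
$$R(k)=\sum_{i>k}w_i,\qquad \sigma_k=\frac{R(k)}{\sqrt k}.$$
We count *calls* under two forms of access.

- **White-box access.** The algorithm knows $w$. A call selects any trace $z$ and reveals $\mu_z$. Every computation on $w$ is free, so this includes beam search, stratification and sampling without replacement.
- **Log-probability access.** A call draws $z\sim w$ independently of the past and reveals $z$, $w(z)$ and $\mu_z$.

To treat both at once, set $g(k)=1$ for white-box access and $g(k)=1/R(k)$ for log-probability access. Logarithms are natural unless marked.

**Per-question scaling.** An algorithm can sum the $k$ heaviest traces exactly and sample $k$ more from the rest. Its estimate is then off by at most $R(k)$ with certainty, and by $O(\sigma_k\sqrt L)$ with probability $1-e^{-L}$. The first theorem shows that no algorithm does essentially better.

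> **Theorem 1.** Let $w$ be any trace distribution, $L>0$, and $k$ a positive multiple of $8$ with $R(2k)>0$. There is a random two-answer question with trace distribution $w$ and gap always at least
> $$\tfrac1{16}\,R(2k)\min\{1,\sqrt{L/k}\}$$
> such that, under either access, every algorithm making at most $k\,g(k)/32$ calls in expectation errs with probability at least $e^{-L}/25$.

All proofs are in the Appendix.

**Comparison with prior work.** Shah et al. (2020) treat independent answers. Huang et al. (2026) prove asymptotic per-question bounds when each sampled trace reveals an answer distribution. Our log-probability model adds the identity and probability of the trace to that feedback, and our white-box model adds the choice of trace.

**Worst-case answer assumption.** Our lower bounds fix $w$ and choose the $\mu_z$ adversarially. They do not rule out gains from extra structure, such as answers that depend only on a short prefix. For general $w$, the hard $\mu_z$ are not point masses. Some such freedom is needed, because a trace of probability $0.9$ with a certain answer excludes near-ties. Appendix A.6 shows that point masses suffice when the traces are very diffuse, and also in the example of Section 5.

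## 3 Scaling Laws on Dataset Performance

**Assumptions.** A *dataset* is a distribution on questions. For $\beta>0$ and $B\ge1$, let $\mathcal C(w,\beta,B)$ be the class of datasets in which every question has sorted trace probabilities $w$ and
$$\mathbb P(\Delta\le t)\le Bt^\beta\qquad\text{for all }t>0. \tag{1}$$

Feng et al. work with the margin $m=(\sqrt{p_1}-\sqrt{p_2})^2$, which satisfies $p_1m\le\Delta^2\le2m$. When $p_1$ is bounded below, as in multiple choice, their margin density $m^{-r}$ therefore corresponds to $\beta=2(1-r)$. Their families $\mathcal D_1$ and $\mathcal D_2$ give $(p_1,p_2)$ a bounded density, so they satisfy (1) with $\beta=1$.

**Main result.** We first give every question the same number of calls, as vanilla SC does.

> **Proposition 2.** Allow at most $8k$ white-box calls on each question. One algorithm has error at most $C\sigma_k^\beta+e^{-k/2}$ on every dataset in $\mathcal C(w,\beta,B)$. On some dataset in the class, every algorithm has error at least $c\,\sigma_{512k}^\beta$. The constants $c,C>0$ depend only on $\beta$ and $B$.

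For $\beta=1$, the law $x^{-1/2}$ thus becomes $R(x)/\sqrt x$, up to constant changes in $x$ and an exponentially small term.

## 4 Scaling Laws for Adaptive Self-Consistency

An adaptive algorithm decides when to stop on each question. Its *budget* is its expected number of calls on a random question from the dataset. Under either access, define
$$x^*(\varepsilon)=\sup_{\mathcal D\in\mathcal C(w,\beta,B)}\ \inf\{\text{budget of }\mathcal A\text{ on }\mathcal D:\ \mathcal A\text{ has error at most }\varepsilon\text{ on }\mathcal D\}.$$
The algorithm may depend on $\mathcal D$. Our lower bounds therefore also cover policies, such as the Blend-ASC method of Feng et al., that share a budget among independently drawn questions. To see this, place the given question at a random position and simulate the others.

For $\lambda>0$ define
$$\rho_k(\lambda)=\begin{cases}\min\Big\{R(k),\ \sigma_k\sqrt{\log(e\sigma_k/\lambda)}\Big\}&\text{if }\sigma_k>\lambda,\\[2pt] 0&\text{otherwise,}\end{cases}$$
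and put $\rho_k(0)=R(k)$. One can read $\rho_k$ as a confidence radius after about $k$ traces. Questions with smaller gaps need further calls, and gaps below $\lambda$ are abandoned. We write $X\asymp Y$ when $cY\le X\le CY$ for positive constants $c,C$.

### 4.1 White-Box Access

> **Theorem 3.** For every $\beta>0$ and $B\ge1$ there is $\varepsilon_0>0$ such that, for every $w$ and every $0\le\varepsilon\le\varepsilon_0$, white-box access gives
> $$x^*(\varepsilon)\asymp1+\sum_{k\ge1}\rho_k(\varepsilon^{1/\beta})^\beta .$$
> The constants depend only on $\beta$ and $B$. The lower bound needs only two answers.

The first consequence limits any improvement on Feng et al.

> **Corollary 4.** Let $\beta<2$ and $0<\varepsilon\le\varepsilon_0$. Independent answers alone achieve error $\varepsilon$ on the class with budget $C\varepsilon^{1-2/\beta}$. With white-box access,
> $$x^*(\varepsilon)\ge c\,R(\lceil\varepsilon^{-2/\beta}\rceil)^2\,\varepsilon^{1-2/\beta}.$$

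Suppose no trace has probability above $\varepsilon^{2/\beta}/4$. Then the tail mass in this bound is at least $1/2$, and the two budgets have the same order. With $\beta=2(1-r)$, the resulting error $x^{-(1-r)/r}$ is the oracle fixed-allocation rate of Feng et al. In this range of errors, dynamic allocation and white-box access together cannot improve its worst-case order.

At the other extreme, concentrated traces allow the error to vanish.

> **Corollary 5.** With white-box access, $x^*(0)\asymp1+\sum_kR(k)^\beta$. For $\beta=1$ this reads
> $$x^*(0)\asymp\sum_{i\ge1}i\,w_i .$$

The last sum is the guessing entropy of the trace (Massey, 1994). It is the expected number of attempts needed to guess a random trace, trying the likeliest ones first.

### 4.2 Log-Probability Access

Call $w$ *$\theta$-regular*, for $\theta>0$, if $R(1)\ge\theta$ and $R(2k)\ge\theta R(k)$ for all $k\ge1$.

> **Theorem 6.** If $w$ is $\theta$-regular and $0\le\varepsilon\le\varepsilon_0$, log-probability access gives
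> $$x^*(\varepsilon)\asymp1+\sum_{k\ge1}\frac{\rho_k(\varepsilon^{1/\beta})^\beta}{R(k)},$$
> with constants depending only on $\beta$, $B$ and $\theta$.

The factor $1/R(k)$ is the cost of waiting for a new trace. For $\beta=1$ it leads to a closed form.

> **Corollary 7.** Let $\beta=1$ and let $w$ be $\theta$-regular. Under log-probability access, the optimal error $\inf\{\varepsilon:x^*(\varepsilon)\le x\}$ is of order $R(\lceil x^2\rceil)/x$ for all large $x$.

A regular tail decays at most polynomially, and hence so does this error. Zhou et al. (2025) obtain exponential convergence of a per-question estimate by summing the probabilities of sampled traces. For regular tails and $\beta=1$, no method with that access has an exponential worst-case rate on datasets.

### 4.3 An Algorithm That Attains the Laws: Peel-SC

Fix $\lambda\ge0$ and put $\gamma=\beta+1$. Start with $S=\emptyset$ and run rounds of size $n=1,2,4,\dots$.

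1. **Peel.** Repeat $n$ times, or until no trace is left: draw a trace from $w$ conditioned on lying outside $S$, and add it to $S$. Put $M=1-w(S)$. If $M=0$, return the mode of $\mu$, which is now known.
2. **Estimate.** Draw $n$ independent traces from $w$ conditioned on lying outside $S$, without adding them to $S$. Draw one answer from each, and let $\hat\nu$ be the empirical distribution of these answers. Put
$$\hat\mu=\sum_{z\in S}w(z)\mu_z+M\hat\nu,\qquad s=M/\sqrt n .$$
3. **Test.** Let $\hat\Delta$ be the gap of $\hat\mu$. Return a mode of $\hat\mu$ if
$$\hat\Delta\ge2\min\Big\{M,\ s\sqrt{2\gamma\log_+(s/\lambda)}\Big\}.$$
Here $\log_+=\max(\log,0)$, and the second term is $+\infty$ when $\lambda=0$.

With white-box access, each draw is one call. For an autoregressive model it takes one generation, using the prefix tree of Shi et al. (2020). With log-probability access, each draw is made by rejection.

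> **Proposition 8.** On every question with $\Delta>0$, Peel-SC errs with probability at most $C(\lambda/\Delta)^{\gamma}$. Its expected number of calls is at most
> $$C\Big(1+\sum_{k:\ \rho_k(\lambda)>\Delta/(8\sqrt\gamma)}g(k)\Big).$$
> Under white-box access, $C$ depends only on $\beta$. Under log-probability access we assume that $w$ is $\theta$-regular, and $C$ also depends on $\theta$.

This guarantee is per question, so it also applies when questions have different trace distributions.

**Related work.** The components of Peel-SC have precedents. Summing heavy items and sampling the rest is classical in survey sampling, and it appears as sum-and-sample estimation in Liu et al. (2019) and Kool et al. (2020). Shekhar et al. (2023) build sequential audits from weighted sampling without replacement. Our threshold, which relaxes as the standard error shrinks, follows Lai (1988). Montgomery-Smith (1990) uses a related split into heavy and light terms for Rademacher sums. The hidden-sign construction behind Theorem 1 is the usual one for randomized integration (Novak, 1988).

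Budget allocation for SC is studied by Aggarwal et al. (2023) and Liu et al. (2026). For two answers it is a thresholding bandit, where Tao et al. (2019) and Ouhamma et al. (2021) prove bounds of the answers-only type in Corollary 4. We do not claim that rate as new. To our knowledge, the matching dataset-level bounds for an arbitrary trace distribution, and their consequences, are new.

## 5 An Example: Zipf-Distributed Traces

Suppose $w_i\asymp i^{-\alpha}$ with $\alpha>1$. Such laws arise from very simple generators (Miller, 1957). For instance, the *coin-flip model* emits fair bits and stops after each one with probability $h$. It has $\alpha=1+\log_2\frac1{1-h}$.

> **Corollary 9.** Put $a=\beta(\alpha-1)$ and $b=\beta(\alpha-\frac12)$. Let $\kappa=1$ for white-box access and $\kappa=\alpha$ for log-probability access. As $\varepsilon\to0$, with $\ell=\log(1/\varepsilon)$, the following hold. The constants depend on $w$, $\beta$ and $B$.

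| Phase | $x^*(\varepsilon)\asymp$ | Optimal error at large budget $x$ |
|---|---|---|
| $\kappa>b$ | $\varepsilon^{-(\kappa-b)/b}$ | $\Theta(x^{-b/(\kappa-b)})$ |
| $\kappa=b$ | $\ell^{1+\beta/2}$ | $\exp(-\Theta(x^{2/(2+\beta)}))$ |
| $a<\kappa<b$ | $\ell^{\kappa-a}$ | $\exp(-\Theta(x^{1/(\kappa-a)}))$ |
| $\kappa=a$ | $\log\ell$ | $\exp(-e^{\Theta(x)})$ |
| $\kappa<a$ | $1$ | $0$ |

Take $\beta=1$. Log-probability access is then always in the first phase, with error of order $x^{-(2\alpha-1)}$. White-box access passes through all five phases.

- For $\alpha<3/2$, the error is of order $x^{-(2\alpha-1)/(3-2\alpha)}$.
- At $\alpha=3/2$, it is $\exp(-\Theta(x^{2/3}))$.
- For $3/2<\alpha<2$, it is $\exp(-\Theta(x^{1/(2-\alpha)}))$, which is faster than exponential.
- At $\alpha=2$, it is doubly exponential.
- For $\alpha>2$, it is zero at a finite budget.

The fast phases require low-entropy reasoning. In the coin-flip model, $\alpha\ge3/2$ means a mean length of at most $2+\sqrt2$ bits. For long traces, $\alpha$ is close to $1$, and both power laws are close to $x^{-1}$.

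## 6 Conclusion and Future Work

In the worst case over answers, the value of white-box access to self-consistency is governed by the tail mass $R(k)$. Diffuse traces leave the power laws of Feng et al. intact. Concentrated traces allow much faster decay, but for $\beta=1$ and regular tails this requires steering the sampler.

Our results are theoretical and hold up to constants. They count completed traces on average, so token costs and hard total budgets remain to be studied. Other open directions are irregular tails under log-probability access, and answers that depend mostly on early tokens.

## References

- Aggarwal, P., Madaan, A., Yang, Y., Mausam. Let's sample step by step. EMNLP, 2023.
- Feng, A., Alonso, M., Odonnat, A., Feofanov, V., Redko, I. Optimal self-consistency for efficient reasoning with large language models. arXiv:2511.12309, 2025.
- Huang, J., Zhang, Y., Ma, W., Zhou, W., Zhou, Z. Adaptive self-consistency: From black-box sampling to distribution-valued feedback. arXiv:2609.38931, 2026.
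- Kool, W., van Hoof, H., Welling, M. Stochastic beams and where to find them. ICML, 2019.
- Kool, W., van Hoof, H., Welling, M. Estimating gradients for discrete random variables by sampling without replacement. ICLR, 2020.
- Lai, T. L. Nearly optimal sequential tests of composite hypotheses. Ann. Statist., 1988.
- Liu, R., et al. Rao-Blackwellized stochastic gradients for discrete distributions. ICML, 2019.
- Liu, Z., et al. PETS: A principled framework towards optimal trajectory allocation for efficient test-time self-consistency. arXiv:2602.16745, 2026.
- Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.
- Massey, J. Guessing and entropy. ISIT, 1994.
- Miller, G. Some effects of intermittent silence. Amer. J. Psychol., 1957.
- Montgomery-Smith, S. The distribution of Rademacher sums. Proc. AMS, 1990.
- Novak, E. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
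- Ouhamma, R., Degenne, R., Gaillard, P., Perchet, V. Online sign identification. NeurIPS, 2021.
- Shah, D., Choudhury, T., Karamchandani, N., Gopalan, A. Sequential mode estimation with oracle queries. AAAI, 2020.
- Shekhar, S., et al. Risk-limiting financial audits via weighted sampling without replacement. UAI, 2023.
- Shi, K., Bieber, D., Sutton, C. Incremental sampling without replacement for sequence models. ICML, 2020.
- Tao, C., Blanco, S., Peng, J., Zhou, Y. Thresholding bandit with optimal aggregate regret. NeurIPS, 2019.
- Vilnis, L., et al. Arithmetic sampling. ICML, 2023.
- Wang, X., et al. Self-consistency improves chain of thought reasoning in language models. ICLR, 2023.
- Zhou, Z., et al. A theoretical study on bridging internal probability and self-consistency for LLM reasoning. NeurIPS, 2025.

## Appendix A: Proofs

The radius $\rho_k(\lambda)$ is non-increasing in $k$ and in $\lambda$, and it increases to $R(k)$ as $\lambda\downarrow0$. In Sections A.3 and A.4, the function $g$ is non-decreasing and satisfies
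$$1\le g(1)\le1/\theta,\qquad g(2k)\le g(k)/\theta, \tag{2}$$
where $\theta=1$ for white-box access. Constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 1

**Step 1: disjoint sets of traces.** Put $\tau=R(2k)/(2k)$. We find disjoint sets $A_1,\dots,A_k$ of traces of rank greater than $k$, each of mass at least $\tau$.

If $w_{2k}\ge\tau$, take the single traces of ranks $k+1,\dots,2k$. Otherwise the traces of rank greater than $2k$ each have mass below $\tau$, and their total mass is $2k\tau$. Group them greedily, closing a set once its mass reaches $\tau$. Each set has mass below $2\tau$, so $k$ sets can be formed.

**Step 2: the question.** Put $u=\frac14\min\{k,\sqrt{kL}\}$, and let $d$ be the largest even integer not exceeding $\max\{2,u\}$. Then
$$u/2\le d\le k/4,\qquad d^2/k\le1/2+L/16 .$$
Draw a fair sign $\xi$. Then draw $y\in\{\pm1\}^k$ uniformly subject to $\sum_vy_v=\xi d$. The answers are $+$ and $-$. Set
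$$\mu_z(+)-\mu_z(-)=y_v\,\tau/w(A_v)\qquad\text{for }z\in A_v,$$
and let all other traces have uniform answers. Then $\mu(+)-\mu(-)=\xi d\tau$. The mode is $\xi$, and the gap is $d\tau\ge u\tau/2$, which is the stated bound.

**Step 3: few sets are touched.** Let $Q$ be the number of sets $A_v$ touched by the algorithm's calls, and let $T$ be the number of calls. With white-box access, $Q\le T$. With log-probability access, each call lands in $\bigcup_vA_v$ with probability at most $R(k)$, independently of the past. In both cases
$$\mathbb EQ\le\mathbb ET/g(k)\le k/32,$$
so $\mathbb P(Q>k/8)\le1/4$.

Let $\delta$ be the error probability. We may assume $\delta\le1/4$. With probability at least $1/2$, the algorithm is then correct and $Q\le k/8$. Write $\mathbb P_\pm$ for the law given $\xi=\pm1$. For one of the signs, say $+$, the event $E=\{Q\le k/8,\ \text{output }+\}$ satisfies
$$\mathbb P_+(E)\ge1/2,\qquad \mathbb P_-(E)\le2\delta .$$

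**Step 4: change of measure.** A call reveals at most one sign $y_v$. By exchangeability, the signs can be generated as they are needed: each newly touched set receives the next draw, without replacement, from an urn with $(k+\xi d)/2$ plus signs among $k$. The event $E$ depends only on the first $k/8$ urn draws and on randomness independent of the urn.

Before each of these draws, and under either value of $\xi$, at least $k/4$ signs of each kind remain. The two conditional probabilities of a plus therefore lie in $[1/4,3/4]$, and they differ by at most $8d/(7k)$. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. By the chain rule, the divergence between the two laws of the first $k/8$ draws is at most
$$\frac k8\cdot\frac{16}3\Big(\frac{8d}{7k}\Big)^2\le\frac{d^2}k .$$
Data processing gives
$$\frac{d^2}k\ \ge\ \mathbb P_+(E)\log\frac1{\mathbb P_-(E)}-\log2\ \ge\ \frac12\log\frac1{2\delta}-\log2 .$$
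Hence $\delta\ge\frac18e^{-2d^2/k}\ge\frac18e^{-1-L/8}\ge e^{-L}/25$. ∎

### A.2 Proof of Proposition 2

We first analyze one round of Peel-SC. Put $D=\|\hat\mu-\mu\|_\infty$, with $\hat\mu=\mu$ and $s=0$ when $M=0$.

> **Lemma 10.** In a round of size $n$, on a question with $\Delta>0$:
>
> (a) If $n\ge4k$, then $\mathbb P(M>2R(k))\le e^{-n/8}$.
>
> (b) $D\le M$. Given $S$ with $M>0$, we have $\mathbb P(D\ge us)\le2e^{-u^2/2}$ for every $u>0$.
>
> (c) $\hat\Delta\ge\Delta-2D$. If a mode of $\hat\mu$ differs from the mode of $\mu$, then $2D\ge\hat\Delta+\Delta$.

*Proof.* (a) While the unpeeled mass exceeds $2R(k)$, the next draw is one of the $k$ heaviest traces with conditional probability at least $1/2$. Once all $k$ are peeled, the unpeeled mass is at most $R(k)$. By stochastic domination and Hoeffding's inequality,
$$\mathbb P(M>2R(k))\le\mathbb P(\mathrm{Bin}(n,\tfrac12)<k)\le e^{-n/8}.$$

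(b) Given $S$, the answers in Step 2 are independent with some law $\nu$, and $\hat\mu-\mu=M(\hat\nu-\nu)$. Thus $D\le M$. Enumerate the answers, and let $\hat F,F$ be the distribution functions of $\hat\nu,\nu$. Then $\|\hat\nu-\nu\|_\infty\le2\|\hat F-F\|_\infty$. Now apply the inequality $\mathbb P(\|\hat F-F\|_\infty\ge t)\le2e^{-2nt^2}$ (Massart, 1990) with $t=u/(2\sqrt n)$.

(c) The difference between any two coordinates changes by at most $2D$ from $\mu$ to $\hat\mu$. Apply this to the true mode and each other answer. ∎

For the upper bound in Proposition 2, run a single round of size $4k$ and return a mode of $\hat\mu$. By (a), $s\le\sigma_k$ except with probability $e^{-k/2}$. On that event, (b) and (c) bound the error by $2e^{-\Delta^2/(8\sigma_k^2)}$. By (1), the dataset average of this bound is at most $C\sigma_k^\beta$.

For the lower bound, put $t=\sigma_{512k}/16$ and assume $t>0$. Apply Theorem 1 with $256k$ in place of $k$ and with $L=1$. The resulting question has gap at least $t$. Give it weight $t^\beta$.

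Give the remaining weight to the *easy question*, in which a fair sign is drawn and every trace gives that answer with certainty. Its gap is $1$. This dataset satisfies (1), and every algorithm has error at least $t^\beta/(25e)$ on it. ∎

### A.3 Proof of Proposition 8

Imagine that all rounds are run, whether or not the algorithm has stopped.

**Error.** Condition on the entire peeling sequence. This fixes the values $M_j$ and $s_j$ in each round $j$, and $s_{j+1}\le s_j/\sqrt2$. Rounds with $M_j=0$ cannot err.

Suppose round $j$ returns a wrong answer. Lemma 10 gives $\hat\Delta\le2D-\Delta<2M_j$. The test must therefore have passed through its second term, which is impossible if $\lambda=0$. If $\lambda>0$, Lemma 10(c) gives
$$\frac D{s_j}\ge\sqrt{2\gamma\log_+(s_j/\lambda)}+\frac\Delta{2s_j}.$$
Put $v_j=\Delta/s_j$. By Lemma 10(b), this event has probability at most
$$2(\lambda/s_j)^\gamma e^{-v_j^2/8}=2(\lambda/\Delta)^\gamma\,v_j^\gamma e^{-v_j^2/8}.$$
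Since $v_{j+1}\ge\sqrt2\,v_j$, the sum $\sum_jv_j^\gamma e^{-v_j^2/8}$ is bounded by a constant depending only on $\gamma$. This proves the error bound.

**Cost.** Let $k_0$ be the least $k\ge1$ with $\rho_k(\lambda)\le\Delta/(8\sqrt\gamma)$. Consider a round of size $n\ge4k_0$. Except with probability $e^{-n/8}$,
$$M\le2R(k_0),\qquad s\le2\sigma_{k_0}\sqrt{k_0/n}\le\sigma_{k_0}.$$
Assume these bounds, and assume $M>0$, since otherwise the round stops. By the definition of $k_0$, one of three cases holds.

- **Case $\sigma_{k_0}\le\lambda$.** The threshold is zero, so the round stops.
- **Case $R(k_0)\le\Delta/8$.** Then $M\le\Delta/4$, so $\hat\Delta\ge\Delta-2M\ge2M$ and the round stops.
- **Case $\sigma_{k_0}>\lambda$ and $\sigma_{k_0}\sqrt{\log(e\sigma_{k_0}/\lambda)}\le\Delta/(8\sqrt\gamma)$.** The threshold is at most $\Delta/2$, so failing to stop requires $D>\Delta/4$. Also $s\le\frac\Delta4\sqrt{k_0/n}$. By Lemma 10(b), this has probability at most $2e^{-n/(2k_0)}$.

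The round therefore fails to stop with probability at most $3e^{-n/(8k_0)}$. For $n<4k_0$ this bound exceeds $1$, so it holds for every round.

During a round of size $n$, the set $S$ has fewer than $2n$ traces. A rejection step thus succeeds with probability at least $R(2n)$. Under either access, the round costs at most $2n\,g(2n)$ calls in expectation, given the past. The total expected cost is at most
$$2g(2)+\sum_{n=1,2,4,\dots}4n\,g(4n)\cdot3e^{-n/(8k_0)} .$$
By (2), $g(4n)\le C(1+n/k_0)^Cg(k_0)$, so the total is at most $Ck_0g(k_0)$.

Finally, (2) gives $k_0g(k_0)\le C\big(1+\sum_{k<k_0}g(k)\big)$. For $k_0\ge2$, use the terms with $k\ge k_0/2$. The indices $k<k_0$ are exactly those in the statement. ∎

### A.4 Proof of Theorems 3 and 6

Put $\Psi(\lambda)=1+\sum_kg(k)\rho_k(\lambda)^\beta$. Both theorems assert that $x^*(\varepsilon)\asymp\Psi(\varepsilon^{1/\beta})$.

**Rescaling.** If $4k\le k'\le4k+3$, then $\sigma_{k'}\le\sigma_k/2$. It follows that $\rho_{k'}(\lambda/2)\le\rho_k(\lambda)$. By (2), $g(k')\le Cg(k)$, and the terms with $k'\le3$ are bounded. Hence
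$$\Psi(\lambda)\le\Psi(\lambda/2)\le C\,\Psi(\lambda). \tag{3}$$

**Upper bound.** Average Proposition 8 over the dataset. By (1) and $\gamma>\beta$, the error is at most
$$\mathbb E\min\{1,C(\lambda/\Delta)^\gamma\}\le C'\lambda^\beta .$$
The budget is at most
$$C\Big(1+\sum_kg(k)\,\mathbb P\big(\Delta<8\sqrt\gamma\,\rho_k(\lambda)\big)\Big)\le C'\Psi(\lambda).$$
Take $\lambda=(\varepsilon/C')^{1/\beta}$ and use (3). This includes the case $\varepsilon=0$.

**Lower bound: the dataset.** Fix $0<\lambda<1$. For each $i\ge0$ with $t_i:=2^i\lambda<1$, let
$$N_i=\#\{k:\rho_k(\lambda)>t_i\}.$$
This is at most $\lambda^{-2}$, because $\sigma_k\le k^{-1/2}$. Let $k_i$ be the largest multiple of $8$ with $2k_i\le N_i$. Call $i$ *active* if $k_i>0$.

For active $i$ we have $\rho_{2k_i}(\lambda)>t_i$, and we claim that
$$t_i<R(2k_i)\min\{1,\sqrt{(i+1)/k_i}\}. \tag{4}$$
The bound $t_i<R(2k_i)$ is immediate. If $\sigma_{2k_i}>t_i$, so is the other bound. Otherwise $\log(e\sigma_{2k_i}/\lambda)\le i+1$, so $t_i<\sigma_{2k_i}\sqrt{i+1}$, which gives (4).

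Put $\eta=\min\{1,\beta\log2\}$. Let *component $i$* be the random question of Theorem 1 with $k=k_i$ and $L=\eta(i+1)$. By (4), its gap is at least $\sqrt\eta\,t_i/16$. Give each active component the weight
$$\pi_i=c_1t_i^\beta,\qquad c_1=\tfrac12(1-2^{-\beta})(\sqrt\eta/16)^\beta .$$
These weights sum to at most $1/2$. Give the rest to the easy question. For $t<1$,
$$\mathbb P(\Delta\le t)\le\sum_{i:\ t_i\le16t/\sqrt\eta}c_1t_i^\beta\le t^\beta/2,$$
so the dataset belongs to $\mathcal C(w,\beta,B)$.

**Lower bound: the budget.** Put $c_2=c_12^{-\beta}/25$, and suppose an algorithm has error below $c_2\lambda^\beta$ on this dataset. Its error on component $i$ is then below
$$\frac{c_2\lambda^\beta}{\pi_i}=\frac{2^{-\beta(i+1)}}{25}\le\frac{e^{-\eta(i+1)}}{25}.$$
By Theorem 1, it makes more than $k_ig(k_i)/32$ calls on that component in expectation. Its error on the easy question is below $1/4$, so it makes a call there with probability at least $1/2$. Its budget is therefore at least
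$$\frac14+\frac{c_1}{32}\sum_{i\text{ active}}t_i^\beta\,k_i\,g(k_i). \tag{5}$$

It remains to compare (5) with $\Psi(\lambda)$. Every nonzero $\rho_k(\lambda)$ lies in $(\lambda,1)$, and hence in some interval $(t_i,2t_i]$. Thus
$$\sum_kg(k)\rho_k(\lambda)^\beta\le2^\beta\sum_it_i^\beta\sum_{k\le N_i}g(k).$$
If $i$ is active, then $N_i<2k_i+16\le4k_i$, and (2) bounds the inner sum by $Ck_ig(k_i)$. Otherwise $N_i<16$, and the inner sum is at most $C$. Since $\sum_it_i^\beta\le C$, the quantity (5) is at least $c\,\Psi(\lambda)$.

For $0<\varepsilon\le\varepsilon_0:=c_2/4$, take $\lambda=(2\varepsilon/c_2)^{1/\beta}$ and use (3). For $\varepsilon=0$, note that $x^*(0)\ge x^*(\varepsilon')$ for every $\varepsilon'>0$, and apply monotone convergence. ∎

### A.5 Proofs of the Corollaries

**Corollary 4.** Put $\lambda=\varepsilon^{1/\beta}$ and $u=R(\lceil\lambda^{-2}\rceil)$. Every $k<u^2\lambda^{-2}$ has $\sigma_k>\lambda$, and hence $\rho_k(\lambda)>\lambda$. So
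$$\Psi(\lambda)\ge1+(u^2\lambda^{-2}-1)\lambda^\beta\ge u^2\lambda^{\beta-2},$$
and Theorem 3 gives the lower bound.

For the upper bound, omit the peeling step. Then $S=\emptyset$ and $M=1$, and the algorithm uses only sampled answers. Section A.3 and the upper bound in Section A.4 apply with $R\equiv1$ and $g\equiv1$, where Lemma 10(a) is trivial. Since $\beta<2$, the budget is at most
$$C+C\sum_{k<\lambda^{-2}}\Big(\frac1k\log\frac e{\lambda\sqrt k}\Big)^{\beta/2}\le C'\lambda^{\beta-2}.\qquad∎$$

**Corollary 5.** Set $\varepsilon=0$ in Theorem 3, and note that $1+\sum_{k\ge1}R(k)=\sum_ii\,w_i$. ∎

**Corollary 7.** Let $K$ be the least $k$ with $\sigma_k\le\varepsilon$, and put $L_k=\log(e\sigma_k/\varepsilon)$. Theorem 6 gives
$$x^*(\varepsilon)\asymp1+\sum_{k<K}\min\{1,\sqrt{L_k/k}\}.$$
For $k<K$, regularity gives
$$1\le L_k\le\log(e\sigma_k/\sigma_K)\le C\log(eK/k).$$
Therefore $x^*(\varepsilon)\asymp\sqrt K$. For large $x$, the optimal error thus lies between $\sigma_{\lceil Cx^2\rceil}$ and $\sigma_{\lfloor cx^2\rfloor}$. By regularity, both are of order $R(\lceil x^2\rceil)/x$. ∎

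**Corollary 9.** Here $w$ is regular, and
$$R(k)\asymp k^{1-\alpha},\qquad\sigma_k\asymp k^{1/2-\alpha},\qquad g(k)\asymp k^{\kappa-1}.$$
Put $\lambda=\varepsilon^{1/\beta}$. The last index $K$ with $\sigma_K>\lambda$ satisfies $K\asymp\varepsilon^{-1/b}$. For $k\le K$ we have $\log(e\sigma_k/\lambda)\asymp\log(eK/k)$. Theorems 3 and 6 give
$$x^*(\varepsilon)\asymp1+\sum_{k\le K}k^{\kappa-1-a}\min\Big\{1,\frac{\log(eK/k)}k\Big\}^{\beta/2}.$$
Note that $b=a+\beta/2$.

If $\kappa>b$, replacing the minimum by its second term bounds the sum by $CK^{\kappa-b}$. The terms with $k\ge K/2$ attain this order.

If $\kappa=b$, the same replacement gives the bound $C\ell^{1+\beta/2}$. The terms with $\ell\le k\le\sqrt K$ attain this order.

If $\kappa<b$, the terms with $k>\ell$ total at most $C\ell^{\beta/2+\kappa-b}=C\ell^{\kappa-a}$. The remaining terms have the order of $\sum_{k\le\ell}k^{\kappa-1-a}$. This is of order $\ell^{\kappa-a}$, $\log\ell$ or $1$ according as $\kappa>a$, $\kappa=a$ or $\kappa<a$. In the last case $\Psi(0)<\infty$, so zero error has a finite budget.

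Inverting these relations gives the last column of the table. ∎

### A.6 Deterministic Answers

In two cases, the lower bounds of Theorems 3 and 6 hold with every $\mu_z$ a point mass.

**Very diffuse traces.** Suppose $w_1\le c\,\varepsilon^{3/\beta}$ for a sufficiently small constant $c$. In each set $A_v$, fix a $\pm1$ labelling whose $w$-weighted sum is within $w_1$ of $\tau$. To find one, start from all plus signs and flip them one at a time. Multiply this labelling by $y_v$. Outside the sets, fix a labelling whose weighted sum is within $w_1$ of $0$.

A call still reveals at most one sign. In Section A.4 we have $k_i\le\lambda^{-2}$, so the signed gap moves by at most $(\lambda^{-2}+1)w_1$. This is at most half the gap, which is at least $\sqrt\eta\,\lambda/16$. The proof goes through after dividing $c_1$ by $2^\beta$.

**The coin-flip model.** Choose the shortest length that has at least $2k$ traces, and let $A_1,\dots,A_k$ be single traces of that length. Their ranks exceed $k$, and their common mass is of order $R(2k)/k$. Give $A_v$ the answer $y_v$. Split the remaining traces of each length evenly between the two answers. The proofs are unchanged, except that the constants now depend on $\alpha$. ∎
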